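\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{POLICEd RL without Crossing Times:\\ A Short Proof of the Vertex Repulsion Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    In this paper, we simplify the proof of the safety theorem of POLICEd RL, due to Bouvier, Nagpal and Mehr. The theorem concerns a policy that is affine on a buffer in front of an affine state constraint, and dynamics whose constrained component is within $\varepsilon$ of an affine model on that buffer. If the constrained output decreases at rate at least $2\varepsilon$ at each vertex of the buffer, then trajectories that start strictly safe stay strictly safe while they remain in the state space. The original proof argues by contradiction and locates the times at which a trajectory would cross the buffer. Our key step is to weight the velocity of the output by a function vanishing outside the buffer. One change of variables then gives the theorem directly. The resulting proof consists of two displayed lines and a short lemma, which we prove. It quotes no result on polytopes or on set invariance.
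\end{abstract}

\section{Introduction}

A policy trained by reinforcement learning (RL) usually comes with no proof that it keeps a robot out of unsafe states. POLICEd RL~\citep{policed} obtains such a proof for an affine constraint by making the policy affine on a buffer that borders the unsafe region. Given a bound on the nonlinearity of the dynamics over this buffer, Theorem~1 of~\citep{policed} certifies safety from one inequality at each vertex of the buffer.

In this paper, we look for the most direct route to that theorem. The vertex inequalities only give information inside the buffer, while a trajectory may enter and leave the buffer many times. The original proof therefore isolates a piece of the trajectory lying in the buffer. Our observation is that a weight can do this work instead. Once multiplied by a nonnegative function vanishing outside the buffer, the velocity of the constrained output is nonpositive on the \emph{whole} state space. We can then integrate along a trajectory without knowing when it visits the buffer.

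We make two contributions.
\begin{enumerate}
    \item We give a direct and self-contained proof of Theorem~1 of~\citep{policed}, with its original hypotheses and conclusion.
    \item We check that the same proof covers absolutely continuous trajectories of discontinuous dynamics, and that the factor $2$ in the vertex condition cannot be lowered in general.
\end{enumerate}

Section~\ref{sec: literature} credits the ideas that we use, and Section~\ref{sec: prior work} recalls the original proof. Section~\ref{sec: framework} fixes the setting. Section~\ref{sec: constraint} contains the new proof, and Section~\ref{sec: conclusion} compares it with the original.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm. Integrals are oriented, so that $\int_a^b = -\int_b^a$. A \emph{vertex}, or extreme point, of a convex set $\mathcal{K}$ is a point $v \in \mathcal{K}$ such that $v+h \in \mathcal{K}$ and $v-h \in \mathcal{K}$ force $h = 0$. For polytopes this is the usual notion. The set of vertices is $\mathcal{V}(\mathcal{K})$.

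\section{Related works}\label{sec: literature}

\subsection{Vertex conditions for safety}

Habets and van Schuppen~\citep{habets} controlled affine systems on polytopes through inequalities at the vertices. Girard and Martin~\citep[Proposition~5.3]{girard} treated nonlinear systems by adding a margin for the error of an affine model. They conclude with the classical tangency criterion for invariance, applied to a Lipschitz closed loop. That criterion fails for merely continuous dynamics: the solution $y(t) = (t-1)^3$ of $\dot y = 3|y|^{2/3}$ crosses the level $y = 0$, although the velocity vanishes there.

The only proof of the POLICEd RL theorem known to us is the one in~\citep{policed}. Its sequel for constraints of high relative degree~\citep{high_degree} keeps the same computation with convex combinations of vertices, and follows it with a comparison lemma.

\subsection{Barrier functions and truncation}

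Certifying safety by a function that cannot increase along trajectories is the barrier certificate method of Prajna, Jadbabaie and Pappas~\citep{prajna}. Konda, Ames and Coogan~\citep{konda} developed barrier conditions for non-Lipschitz dynamics using minimal solutions of scalar comparison systems. Our proof amounts to writing down an explicit barrier certificate, but it needs no theorem from these works.

Multiplying a differential inequality by a cutoff of the unknown and then integrating is also classical. It is Stampacchia's truncation method for maximum principles, presented for instance in~\citep[Chapters~9 and~10]{brezis}. We claim only its application to the present theorem.

\section{Prior Work}\label{sec: prior work}

The policies of~\citep{policed} are built with the POLICE algorithm of Balestriero and LeCun~\citep{police}, which makes a continuous piecewise affine network exactly affine on a chosen polytope. The safety proof of~\citep{policed} has three stages.
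\begin{enumerate}
    \item Two results quoted from~\citep{grunbaum} show that the buffer is a polytope and that it is the convex hull of its vertices.
    \item The vertex inequalities are transferred to the affine model, extended to the buffer by expanding the closed-loop model in convex coordinates, and transferred back to the true dynamics.
    \item A violation is assumed. The intermediate value theorem gives a time at which the constraint boundary is reached, and the last preceding entry into the buffer is selected. The mean value theorem then gives a further time at which the velocity has the wrong sign.
\end{enumerate}
We keep the accounting of errors in the second stage, but apply it to a single vertex. This makes the first stage and the convex coordinates unnecessary. We replace the third stage by a change of variables.

\section{Framework}\label{sec: framework}

We work in the setting of~\citep{policed}. The state space $\mathcal{S} \subset \mathbb{R}^n$ is a compact convex polytope, and the action set $\mathcal{A} \subset \mathbb{R}^m$ is compact and convex. Continuous dynamics $f : \mathcal{S} \times \mathcal{A} \to \mathbb{R}^n$ and a continuous policy $\mu_\theta : \mathcal{S} \to \mathcal{A}$ form the closed loop
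\begin{equation}\label{eq: dynamics}
    \dot s(t) = f\big(s(t), \mu_\theta(s(t))\big).
\end{equation}
As in~\citep{policed}, solutions are considered only while they remain in $\mathcal{S}$. A \emph{trajectory} is thus any solution $s : I \to \mathcal{S}$ of~\eqref{eq: dynamics} on a bounded or unbounded interval $I$ with $\min I = 0$. Trajectories are continuously differentiable, and need not be determined by their initial state.

Given $C \in \mathbb{R}^{1 \times n}$, $d \in \mathbb{R}$ and $r > 0$, the safe set and the buffer are
\begin{equation*}
    \mathcal{S}_s := \big\{ s \in \mathcal{S} : Cs < d \big\}, \qquad \mathcal{B} := \big\{ s \in \mathcal{S} : d - r \leq Cs \leq d \big\}.
\end{equation*}
The buffer is convex, and it is compact because it is closed in $\mathcal{S}$. We assume throughout that $\mu_\theta$ is \emph{affine on $\mathcal{B}$}. The nonlinearity of $f$ is measured as follows.

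\begin{definition}[from \citep{policed}]\label{def: epsilon}
    A number $\varepsilon \geq 0$ is an \emph{approximation measure} if some $A \in \mathbb{R}^{n \times n}$, $B \in \mathbb{R}^{n \times m}$ and $c \in \mathbb{R}^n$ satisfy
    \begin{equation}\label{eq: approximation}
        \big| Cf(s,a) - C(As + Ba + c) \big| \leq \varepsilon \qquad \text{for all}\ s \in \mathcal{B},\ a \in \mathcal{A}.
    \end{equation}
\end{definition}

\section{Constrained Reinforcement Learning}\label{sec: constraint}

We first prove the safety theorem, and then show that its margin is sharp.

\subsection{Guaranteed satisfaction of hard constraints}

The only geometric fact that we need is the following. We include its textbook proof so that nothing is left to a citation.

\begin{lemma}\label{lemma: vertex}
    If $\mathcal{B} \neq \emptyset$, every affine function $\ell : \mathcal{B} \to \mathbb{R}$ attains its maximum at a vertex.
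\end{lemma}
\begin{proof}
    The maximizers of $\ell$ form a nonempty compact set. Let $v$ be one of largest norm. If $v \pm h \in \mathcal{B}$, the two values $\ell(v \pm h)$ average to $\ell(v)$, so both points are maximizers. Then $2\|v\|^2 + 2\|h\|^2 = \|v+h\|^2 + \|v-h\|^2 \leq 2\|v\|^2$, and $h = 0$.
\end{proof}

\begin{theorem}[Theorem~1 of \citep{policed}]\label{thm: main}
    In the setting of Section~\ref{sec: framework}, let $\varepsilon$ be an approximation measure and suppose that
    \begin{equation}\label{eq: repulsion}
        Cf\big(v, \mu_\theta(v)\big) \leq -2\varepsilon \qquad \text{for all}\ v \in \mathcal{V}(\mathcal{B}).
    \end{equation}
    Then every trajectory starting in $\mathcal{S}_s$ stays in $\mathcal{S}_s$.
\end{theorem}
\begin{proof}
    Let $g(s) := Cf(s, \mu_\theta(s))$ and $\ell(s) := C(As + B\mu_\theta(s) + c)$, with $A, B, c$ as in~\eqref{eq: approximation}. On $\mathcal{B}$, the function $\ell$ is affine and $|g - \ell| \leq \varepsilon$. For $s \in \mathcal{B}$ and the vertex $v$ given by Lemma~\ref{lemma: vertex}, condition~\eqref{eq: repulsion} yields
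    \begin{equation}\label{eq: chain}
        g(s) \leq \ell(s) + \varepsilon \leq \ell(v) + \varepsilon \leq g(v) + 2\varepsilon \leq 0.
    \end{equation}
    The continuous weight $w(u) := \max\{0, (u-d+r)(d-u)\}$ is positive on $(d-r, d)$ and zero elsewhere. Hence $w(Cs)\,g(s) \leq 0$ for \emph{all} $s \in \mathcal{S}$. Along a trajectory starting in $\mathcal{S}_s$, the output $y(t) := Cs(t)$ satisfies $\dot y(t) = g(s(t))$ and $y(0) < d$. For any $T \in I$, the substitution $u = y(t)$ gives
    \begin{equation}\label{eq: substitution}
        \int_{y(0)}^{y(T)} w(u)\, du \;=\; \int_0^T w\big(y(t)\big)\, \dot y(t)\, dt \;\leq\; 0 \;<\; \int_{y(0)}^{d} w(u)\, du.
    \end{equation}
    Since $w \geq 0$, comparing the two outer integrals shows that $y(T) < d$.
\end{proof}

The substitution in~\eqref{eq: substitution} does not require $y$ to be monotone. If $W$ is a primitive of $w$, both sides of the equality are $W(y(T)) - W(y(0))$ by the chain rule. The barrier certificate mentioned in Section~\ref{sec: literature} is $s \mapsto W(Cs) - W(d)$.

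\begin{remark}\label{rmk: regularity}
    Continuity of $f$ and $\mu_\theta$ served only to justify the substitution. Suppose instead that $s : I \to \mathcal{S}$ is absolutely continuous on compact intervals and satisfies~\eqref{eq: dynamics} almost everywhere. As $W$ is continuously differentiable and Lipschitz, $W \circ y$ is absolutely continuous on $[0,T]$, with derivative $w(y)\dot y$ almost everywhere. Thus~\eqref{eq: substitution} still holds. Theorem~\ref{thm: main} therefore applies to such solutions even if $f$ is discontinuous, provided that its other hypotheses hold.
\end{remark}

The discrete-time guarantee of~\citep{policed} also follows from~\eqref{eq: chain}. Its vertex condition is~\eqref{eq: repulsion} multiplied by the time step $\delta t > 0$.

\begin{cor}[Corollary~1 of \citep{policed}]\label{cor: discrete}
    Under the hypotheses of Theorem~\ref{thm: main}, suppose also that $Cf(s, \mu_\theta(s))\,\delta t \leq r$ for all $s \in \mathcal{S}_s$. If a sequence in $\mathcal{S}$ satisfies $s_{j+1} = s_j + f(s_j, \mu_\theta(s_j))\,\delta t$ and $s_0 \in \mathcal{S}_s$, then all of its terms lie in $\mathcal{S}_s$.
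\end{cor}
\begin{proof}
    Let $s_j \in \mathcal{S}_s$. If $s_j \in \mathcal{B}$, then $Cs_{j+1} \leq Cs_j < d$ by~\eqref{eq: chain}. Otherwise $Cs_j < d - r$, and $Cs_{j+1} \leq Cs_j + r < d$. The claim follows by induction.
\end{proof}

\subsection{Sharpness of the repulsion condition}

Estimate~\eqref{eq: chain} pays the model error twice, once at $s$ and once at $v$. An example shows that both payments are needed. Write $s = (x_1, x_2)$ and take $\mathcal{S} = [-1,1]^2$, $\mathcal{A} = [-1,1]$, $Cs = x_2$, $d = 0$, $r = 1$ and
\begin{equation*}
    f(s,a) = \Big( 0,\ \big(a + 1 - 2x_1^2\big) \min\{1, 1 - x_2\} \Big).
\end{equation*}
On $\mathcal{B} = [-1,1] \times [-1,0]$ we have $|Cf(s,a) - a| = |1 - 2x_1^2| \leq 1$, so $\varepsilon = 1$ is an approximation measure. Fix $\kappa \in [0,2)$ and use the constant policy $\mu_\theta = 1 - \kappa$. Then $Cf(v, \mu_\theta(v)) = -\kappa\varepsilon$ at all four vertices. However, the trajectory from $(0, -1/2)$ satisfies $x_1 = 0$ and $\dot x_2 = (2 - \kappa)\min\{1, 1-x_2\}$. It crosses $x_2 = 0$ and tends to $(0,1)$ without leaving $\mathcal{S}$. Hence no smaller constant can replace $2$ in~\eqref{eq: repulsion}.

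\section{Conclusion}\label{sec: conclusion}

\noindent\textbf{Summary.} We proved the POLICEd RL safety theorem under its original hypotheses, using only compactness and one-variable calculus. Lemma~\ref{lemma: vertex} and line~\eqref{eq: chain} take the place of the two quoted results on polytopes and of the computation in convex coordinates. This part streamlines the estimate of~\citep{policed}. Line~\eqref{eq: substitution} is a different argument from theirs: it needs no proof by contradiction, and it selects no hitting time, entry time or intermediate time.

\noindent\textbf{Limitations.} The theorem keeps its original scope. It needs a valid approximation measure and a policy satisfying~\eqref{eq: repulsion}, and it does not ensure that training finds such a policy. It says nothing about a solution that has left $\mathcal{S}$. Remark~\ref{rmk: regularity} allows discontinuities in the dynamics, but not jumps of the state.

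\noindent\textbf{Future Directions.} It would be interesting to know whether a similar weight shortens the analysis of the constraints of high relative degree studied in~\citep{high_degree}.

\end{document}
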